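# Root-$N$ Uniform Confidence Band for the Optimal Transport Map onto an Unknown Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform confidence bands of parametric width are available for the optimal transport (OT) map between two distributions on the real line. We show that only one of the two distributions needs to be one-dimensional. The source has a continuous density on a convex body in $\mathbb R^d$, with $d$ arbitrary, and the target lies on an unknown $C^2$ curve. The OT map then has no quantile formula and can be discontinuous. We prove that the unregularized empirical OT map satisfies a functional central limit theorem at the parametric rate, in the uniform norm on compact sets that avoid a closed null set. We also construct a bootstrap band with asymptotically exact simultaneous coverage on the whole support, discontinuities included. The method uses no bandwidth and no knowledge of the curve, and no regularity of the map is assumed. The proof rests on a linearization of the transport problem with respect to the Kolmogorov distance along the curve.

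## 1. Introduction

Let $P$ and $Q$ be probability measures on $\mathbb R^d$, and let $T_0$ solve the Monge problem
$$\min_{T:\,T_\#P=Q}\int |x-T(x)|^2\,dP(x).\tag{1}$$
Given independent samples from $P$ and $Q$ of total size $N$, we want a confidence band that contains $T_0(x)$ at all $x$ simultaneously.

For $d=1$, Ponnoprat, Okano and Imaizumi [17] obtain a Gaussian limit for the uniform error and a bootstrap band of width $N^{-1/2}$. Their argument differentiates the formula $T_0=F_Q^{-1}\circ F_P$. When both distributions have dimension at least two, this width is unattainable in general (Remark 3). The intermediate case remains: a multivariate population is matched to one-dimensional data, such as points on a trajectory or a cycle, or agents with a scalar type.

This case does not reduce to the line. The level sets of $T_0$ depend on the whole solution, and $T_0$ can jump between distant parts of the curve across unknown surfaces. Moreover, neighboring observations from $P$ are about $N^{-1/d}$ apart, which for $d\ge3$ far exceeds the desired width.

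We show that the one-dimensional theory nevertheless extends to this case. The contributions are the following.

- The empirical OT map has a uniform Bahadur representation and a Gaussian process limit at rate $\sqrt N$ in every ambient dimension (Theorem 3). One Brownian bridge drives the limit.
- The ordinary bootstrap yields a band with asymptotically exact coverage on the entire support of $P$ (Theorem 4 and Corollary 5). Its width is $O_{\mathbb P}(N^{-1/2})$ away from a closed null set, and $O_{\mathbb P}(N^{-1/2}\log^2N)$ on average over the support.

The main technical result is the Hadamard differentiability of the OT map with respect to the distribution function of $Q$ along the curve (Theorem 7). It allows atomic perturbations. The derivative solves an integral equation with one term for mass sliding along the curve and one for mass crossing the discontinuities.

### 1.1. Related Studies

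On the line, $T_0(x)-x$ is the shift function of Doksum [6], for which Doksum and Sievers [7] gave distribution-free bands. We follow the route of [17], from a Bahadur representation through the delta method to the bootstrap.

For full-dimensional distributions, minimax rates for the map deteriorate with $d$ [11]. Manole et al. [14] prove pointwise limit laws for smoothed estimators on the torus, at rates slower than $\sqrt N$. Limit laws at the parametric rate are known for entropic maps with fixed regularization [8], for potentials in integral norms when $d\le3$ [9], and for certain functionals [13]. For a fixed finite target, Sadhu, Goldfeld and Kato [19] treat integrated errors and give a band with average, not simultaneous, coverage. Maps built from discrete dual solutions, as ours is, are studied in [4]. See [2] for a survey.

Hundrieser, Staudt and Munk [10] showed that the empirical OT *cost* adapts to the simpler of the two distributions. We prove such adaptation for the map, with a limit law in the uniform norm. Our entropy bound uses their idea of counting potentials on the low-dimensional side.

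The population problem is studied in [5, 15]. It has an explicit solution under a nestedness condition [5], which we do not impose. In general the potential solves a nonlocal equation due to McCann and Pass [15]. We know of no earlier uniform limit law or confidence band for the empirical map onto a curved target.

### 1.2. Notation

$\mathcal H$ is $(d-1)$-dimensional Hausdorff measure, which is counting measure if $d=1$. We write $u^*$ for the convex conjugate, $\partial u$ for the subdifferential, $\mathcal N_\Omega(x)$ for the normal cone and $\operatorname{ri}$ for relative interior. Put $h_\pm=\max(\pm h,0)$ and $C_0=\{f\in C[0,L]:f(0)=f(L)=0\}$. Constants $c,C>0$ do not depend on the sample sizes. Probabilities and integrals are outer ones where needed.

### 1.3. Paper Organization

Section 2 sets up the problem and Section 3 constructs the band. Section 4 states its validity and outlines the proof. Section 5 concludes. The appendices contain all proofs.

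## 2. Problem Setting

### 2.1. Optimal Transport Problem with Samples

Let $P$ have a density $p$ with compact convex support $\Omega\subset\mathbb R^d$. Let $Q=\gamma_\#\nu$, where $\gamma:I\to\mathbb R^d$ is an injective unit-speed $C^2$ curve. Either $I=[0,L]$ (an *arc*) or $I=\mathbb R/L\mathbb Z$ (a *loop*, which has no endpoints). We identify a loop with $[0,L)$ when an order is needed, and lift it periodically to $\mathbb R$ in local arguments. The measure $\nu$ has density $q$ and distribution function $F$.

By Brenier's theorem [3], $T_0=\nabla u$ a.e. for a convex function $u$ on $\Omega$, unique up to a constant. Define
$$v(t)=\max_{x\in\Omega}\{\langle x,\gamma(t)\rangle-u(x)\},\qquad g_x(t)=\langle x,\gamma(t)\rangle-v(t),\qquad M(x)=\operatorname*{argmax}_{t\in I}g_x(t).$$
Then $u(x)=\max g_x$ on $\Omega$, and $M(x)$ is a singleton a.e. We take $T_0=\gamma\circ\tau$, where $\tau(x)\in M(x)$ is any measurable selection. The *cells* and the *graph* are
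$$C_t=\{x\in\Omega:t\in M(x)\},\qquad \mathcal G=\{(x,t):x\in C_t\}.$$

We observe independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, with $N=n+m$ and $n/N\to\kappa\in(0,1)$. All of $\Omega,p,\gamma,q$ are unknown.

### 2.2. Statistical Inference via Confidence Band

For $\alpha\in(0,1)$ we seek small data-dependent sets $\mathcal C^{(\alpha)}(x)\subset\mathbb R^d$ such that
$$\mathbb P\big(T_0(x)\in\mathcal C^{(\alpha)}(x)\ \text{for all }x\in\Omega\big)\to1-\alpha.\tag{2}$$

These sets must accommodate discontinuities. Indeed, *for a loop, $M$ is always multivalued somewhere*. Otherwise $\tau$ would lift to a continuous real function on $\Omega$ taking two values $t$ and $t+L$, although the lift must be constant on the convex set $C_t$.

## 3. Methodology

### 3.1. Empirical Estimator for OT Map

Let $\hat\psi\in\mathbb R^m$ solve the dual of the transport problem between the two empirical measures. That is, $\hat\psi$ minimizes
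$$\frac1n\sum_i\max_j\{\langle X_i,Y_j\rangle-\psi_j\}+\frac1m\sum_j\psi_j.$$
Put $\hat g_x(Y_j)=\langle x,Y_j\rangle-\hat\psi_j$ and
$$\hat T(x)\in\operatorname*{argmax}_{Y_j}\hat g_x(Y_j).$$
Any measurable choice of minimizer and any measurable tie-breaking rule are allowed.

#### 3.1.1. Assumptions

**Assumption 1.** The density $p$ is continuous on $\Omega$ and positive in its interior. The density $q$ is continuous and positive on $I$.

**Assumption 2.** If $\gamma$ is an arc, then $\gamma(0)-\gamma(L)$ is not a positive multiple of both $\gamma'(0)$ and $\gamma'(L)$.

Assumption 2 excludes only arcs whose two ends point exactly at each other. That configuration is the analogue of a gap in the support of $Q$ on the line. Both assumptions are in force throughout.

### 3.2. Construction of Confidence Band

#### 3.2.1. Bahadur Representation of Estimation Error

Let $\mu_t$ be the restriction of $p\,d\mathcal H$ to $C_t$, and define
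$$a(t)=\mu_t(C_t),\qquad D(x,t)=q(t)+\int\langle x'-x,\gamma''(t)\rangle\,\mu_t(dx').$$
The *singular set* is
$$\Sigma=\{x\in\Omega:\#M(x)>1\ \text{ or }\ D(x,\tau(x))=0\}.$$
We need the following preliminary facts about the population problem.

**Proposition 1 (Geometry of the cells).**

(i) We have $v\in C^1(I)$ and $C_t\subset\{x:\langle x,\gamma'(t)\rangle=v'(t)\}$. The map $t\mapsto\mu_t$ is weakly continuous, $a>0$ except possibly at endpoints, and $1/a$ is integrable.

(ii) The function $v'':I\to(-\infty,\infty]$ is continuous, and is infinite exactly where $a=0$. If $(x,t)\in\mathcal G$ and $a(t)>0$, then $D(x,t)=a(t)\{v''(t)-\langle x,\gamma''(t)\rangle\}\ge0$.

(iii) The set $\Sigma$ is closed and Lebesgue null, and $\mathcal H(\Sigma\cap C_t)=0$ for all $t$. If $t$ is not an endpoint, then $\operatorname{ri}C_t\subset\operatorname{int}\Omega$.

(iv) For $(x,t)\in\mathcal G$, the point $\gamma(t)$ is extreme in $\partial u(x)$, where $u=+\infty$ outside $\Omega$. The pairs $(x,\tau(x))$ with $x\notin\Sigma$ are dense in $\mathcal G$.

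The discontinuities enter through a measure $\mathsf K$ on pairs $r<r'$. It is the image of
$$\frac{p(x)\,\mathcal H(dx)}{|\gamma(r)-\gamma(r')|}\quad\text{on }\{x\in\Omega:\#M(x)=2\},\qquad M(x)=\{r,r'\},$$
under $x\mapsto(r,r')$. By (iii), $\mathsf K$ gives no mass to a horizontal or vertical line.

**Proposition 2 (Flux equation).** For each $f\in C_0$ there is exactly one $J\in C(I)$ with the following properties. It satisfies $J(0)=J(L)=0$ for an arc, and $\int_I J/a=0$ for a loop. With $w(t)=-\int_0^tJ/a$, it satisfies
$$J(t)-J(0)+\iint_{r<t<r'}\{w(r)-w(r')\}\,\mathsf K(dr,dr')=-f(t),\qquad 0<t<L,\tag{3}$$
with absolutely convergent integrals. The operator $\mathcal J:f\mapsto J$ is linear, bounded and injective.

Let $\mathbb F_N\in C_0$ be the linear interpolation, on the grid of mesh $L/N$, of
$$t\mapsto\sqrt N\Big(\frac1m\sum_j\mathbf 1\{\gamma^{-1}(Y_j)\le t\}-\frac1n\sum_i\mathbf 1\{\tau(X_i)\le t\}\Big).$$
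This is a two-sample process of real variables with common law $\nu$. Hence $\mathbb F_N\xrightarrow{d}\mathbb F:=\{\kappa(1-\kappa)\}^{-1/2}\,\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge.

**Theorem 3 (Bahadur representation and Gaussian limit).** For every $d\ge1$ and every compact $\Omega_0\subset\Omega\setminus\Sigma$,
$$\sup_{x\in\Omega_0}\Big|\sqrt N\{\hat T(x)-T_0(x)\}-\frac{\mathcal J\mathbb F_N(\tau(x))}{D(x,\tau(x))}\,\gamma'(\tau(x))\Big|\xrightarrow{\mathbb P}0 .$$
Consequently $\sqrt N(\hat T-T_0)$ converges in distribution, in the uniform norm on $\Omega_0$, to the continuous centered Gaussian process obtained by replacing $\mathbb F_N$ with $\mathbb F$.

**Remark 1 (Two explicit cases).** If $d=1$, then $\Sigma=\emptyset$, $\mathcal Jf=-f$ and $D=q$. This gives the representation in [17].

If $P$ is uniform on the unit disc and $Q$ is uniform on the unit circle, then $\Sigma=\{0\}$, $\mathsf K=0$ and $D=|x|/\pi$. The limit is $\pi|x|^{-1}\{\bar{\mathbb F}-\mathbb F(\tau(x))\}\gamma'(\tau(x))$, where $\bar{\mathbb F}$ is the average of $\mathbb F$ over $I$.

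#### 3.2.2. Anchored Estimator

The supremum of $|\hat T-T_0|$ over all of $\Omega$ cannot calibrate a band, because it is of order one wherever a jump is slightly misplaced. We therefore fix any $\rho>0$ and, for a candidate value $y$, define
$$\hat S(x,y)\in\operatorname*{argmax}_{Y_j}\Big\{\hat g_x(Y_j)-\frac\rho2|Y_j-y|^2\Big\}.$$
The penalty keeps the maximizer on the branch that contains $y$. This device is related to Minty's parametrization of monotone maps [16]. The statistic to be calibrated is
$$R_N=\sqrt N\sup_{x\in\Omega}\big|\hat S(x,T_0(x))-T_0(x)\big|.$$

#### 3.2.3. Bootstrap Approach and Confidence Band

Resample each sample with replacement and compute $\hat S^*$ from the resampled data. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of
$$R_N^*=\sqrt N\max_{i\le n}\big|\hat S^*(X_i,\hat T(X_i))-\hat T(X_i)\big|.$$
Put $\lambda=N^{-1/2}\log N$. The band $\mathcal C^{(\alpha)}(x)$ consists of the $y\in\mathbb R^d$ for which $Y=\hat S(x,y)$ satisfies
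$$|Y-y|\le\frac{\hat c}{\sqrt N}\qquad\text{and}\qquad \hat g_x(\hat T(x))-\hat g_x(Y)\le\lambda\big(\lambda+|Y-\hat T(x)|\big).\tag{4}$$
The first condition sets the level. The second discards branches that are clearly suboptimal at $x$.

## 4. Theoretical Result

### 4.1. Validity of Confidence Band

By Proposition 1, $D+\rho a$ is continuous and positive on $\mathcal G$. Hence
$$\|f\|_\rho=\max_{(x,t)\in\mathcal G}\frac{|\mathcal Jf(t)|}{D(x,t)+\rho a(t)}$$
is a continuous norm on $C_0$.

**Theorem 4 (Bootstrap consistency).** The variable $\|\mathbb F\|_\rho$ has a continuous distribution function, $R_N\xrightarrow{d}\|\mathbb F\|_\rho$, and
$$\sup_{s}\big|\mathbb P(R_N^*\le s\mid\text{data})-\mathbb P(\|\mathbb F\|_\rho\le s)\big|\xrightarrow{\mathbb P}0.$$

**Corollary 5 (Validity and width).** For every $d\ge1$, the band (4) satisfies (2). For every compact $\Omega_0\subset\Omega\setminus\Sigma$,
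$$\sup_{x\in\Omega_0}\operatorname{diam}\mathcal C^{(\alpha)}(x)=O_{\mathbb P}(N^{-1/2}),\qquad \int_\Omega\operatorname{diam}\mathcal C^{(\alpha)}(x)\,dx=O_{\mathbb P}(N^{-1/2}\log^2N).$$

**Remark 2.** The set $\Sigma$ need not be known or estimated. It enters only the description of the width.

**Remark 3 (Dimension one is the threshold).** A standard two-point argument rules out the parametric rate for surfaces. Let $P$ be uniform on $[-1,1]^d$ and $Q$ uniform on $[-1,1]^2\times\{0\}$. For $\varphi\in C_c^\infty((-1,1)^2)$ and large $N$, the map $x\mapsto((x_1,x_2)+N^{-1/2}\nabla\varphi(x_1,x_2),0)$ is optimal onto a law $Q_N$ with $N\chi^2(Q_N,Q)\to\frac14\|\Delta\varphi\|_2^2$.

Since $H^2(\mathbb R^2)$ does not embed in $C^1$, $|\nabla\varphi(0)|$ is unbounded subject to $\|\Delta\varphi\|_2\le1$. By Le Cam's lemma, $\sqrt N$ times the local minimax risk for $T_0(0)$ diverges.

### 4.2. Proof Outline

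Let $\mathcal V$ be the set of continuous $\tilde v:I\to\mathbb R$ such that every $t\in I$ maximizes $\langle x,\gamma(\cdot)\rangle-\tilde v$ for some $x\in\Omega$. Objects attached to a member of $\mathcal V$ carry its decoration. Thus $v_k$ has $g_{k,x}$, $M_k$, $\tau_k$, the law $\nu_k=(\tau_k)_\#P$, and its distribution function $F_k$. The set $M_k(x)$ is defined for every $x\in\mathbb R^d$.

#### 4.2.1. Reduction to a Perturbation of the Target

Put $\hat u(x)=\max_j\hat g_x(Y_j)$ and $\hat v(t)=\max_{x\in\Omega}\{\langle x,\gamma(t)\rangle-\hat u(x)\}$. Then $\hat v\in\mathcal V$. Each $Y_j$ is a maximizer at some $X_i$, so $\hat v(\gamma^{-1}(Y_j))=\hat\psi_j$, and we may take $\hat T=\gamma\circ\hat\tau$ on $\Omega$.

The function $\hat F(t)=P(\hat\tau\le t)$ describes the image of the *population* $P$ under the estimated map. Let $\hat F^*$ be its bootstrap version. Let $\mathbb F_N^*$ be the bootstrap version of $\mathbb F_N$ minus $\mathbb F_N$.

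**Proposition 6.** In the uniform norm,
$$\sqrt N(\hat F-F)=\mathbb F_N+o_{\mathbb P}(1),\qquad \sqrt N(\hat F^*-F)=\mathbb F_N+\mathbb F_N^*+o_{\mathbb P}(1).$$

Thus sampling from the $d$-dimensional law $P$ acts, to first order, as a one-dimensional perturbation of $Q$.

#### 4.2.2. Functional Delta Method

Fix $\varepsilon_k\downarrow0$ and $f\in C_0$. Call $(v_k)\subset\mathcal V$ an *$f$-perturbation* if $(F_k-F)/\varepsilon_k\to f$ uniformly.

**Theorem 7 (Hadamard differentiability).** Let $(v_k)$ be an $f$-perturbation and $(\tilde v_k)$ an $\tilde f$-perturbation. Let $x_k\in\Omega$, $t_k\in\tilde M_k(x_k)$ and $(x_k,t_k)\to(\bar x,t_0)$. Suppose that $\rho>0$, or that $\rho=0$ and $\bar x\notin\Sigma$. If $s_k$ maximizes
$$g_{k,x_k}(s)-\frac\rho2|\gamma(s)-\gamma(t_k)|^2$$
over a set containing the support of $\nu_k$, then
$$\frac{s_k-t_k}{\varepsilon_k}\to\frac{\mathcal J(f-\tilde f)(t_0)}{D(\bar x,t_0)+\rho a(t_0)}.$$

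The proof computes the mass that crosses a given point of the curve. Long jumps give the integral in (3). Short moves are harder, because the second derivatives of $v_k$ need not converge. We show that the perturbed level sets near a nonsingular point are nevertheless flat up to $o(\varepsilon_k)$, and that short moves elsewhere carry negligible mass. A maximum principle for (3) then gives both the rate and the limit.

## 5. Conclusion

Uniform inference on an OT map at the parametric rate is possible when only the target is one-dimensional. The empirical linear program adapts to the unknown curve, and the ordinary bootstrap calibrates a band even across discontinuities.

The results are asymptotic for fixed $P$ and $Q$. They require a compact convex source and observations lying exactly on the curve. Unbounded sources, which [17] allows on the line, and noisy observations of the curve are not covered.

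## Appendix A. Mathematical Tools

Put $R_0=\max_\Omega|x|$ and $\Lambda=(R_0+1)\|\gamma''\|_\infty+\rho+1$. We write $|s-s'|$ for distance in $I$. It is comparable to $|\gamma(s)-\gamma(s')|$.

**Potentials.** Each $\tilde v\in\mathcal V$ is a maximum of functions $\langle x,\gamma(\cdot)\rangle+\text{const}$ with $x\in\Omega$. So $\tilde v$ is $R_0$-Lipschitz, $\tilde v+\Lambda t^2/2$ is $1$-strongly convex, and $\mathcal V$ is compact modulo constants. Maximizers are monotone:
$$\langle x-x',\gamma(s)-\gamma(s')\rangle\ge0\qquad(s\in\tilde M(x),\ s'\in\tilde M(x')).$$
They are also closed under limits of $x$ and uniform limits of $\tilde v$. By compactness and uniqueness of $u$, uniform convergence $F_k\to F$ implies $v_k\to v$ modulo constants and $\tau_k\to\tau$ a.e.

**Slicing.** Let $\Pi$ be a hyperplane with unit normal $e$, let $E_k\subset\Omega$, and let $r_k\to0$. For $x\in\Pi$, let $r_k\ell_k(x)$ be the length of $E_k\cap(x+\mathbb Re)$, and suppose these sections shrink to $x$. Fubini's theorem and Fatou's lemma give
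$$\liminf \frac{P(E_k)}{r_k}\ge\int_\Pi p\,\liminf\ell_k\,d\mathcal H.$$
If the $\ell_k$ are uniformly bounded, the corresponding upper bound holds with $\limsup$.

**Convex functions.** The set $\partial u(x)$ is the sum of $\mathcal N_\Omega(x)$ and the convex hull of the limits of $\nabla u(x_k)$ with $x_k\to x$. The $x_k$ may avoid any given null set [18, Theorems 25.5 and 25.6]. The set $\{x:\dim\partial u(x)\ge2\}$ is $\mathcal H$-null [1, Theorem 2.2].

**Empirical processes.** Uniformly bounded, uniformly Lipschitz convex functions on $[0,1]$ have $\epsilon$-entropy $O(\epsilon^{-1/2})$ in the uniform norm. A class of indicators with finite $L^2(P)$ bracketing integral is Donsker. Its empirical process and, under the usual measurability condition, its bootstrap process are then asymptotically $L^2(P)$-equicontinuous. See [23, Corollary 2.7.10, Theorems 2.5.6 and 3.6.1].

**Lemma 8 (Margin).** Let $\tilde v\in\mathcal V$, let $r,\delta>0$, and let $A\subset I$ be an interval of length at most $r$. The set of $x\in\Omega$ for which some $s\in\tilde M(x)\cap A$ and $s'\in I$ satisfy
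$$r\le|s-s'|\le2r,\qquad \tilde g_x(s)-\tilde g_x(s')\le\delta r$$
has volume at most $C\delta$, uniformly in $\tilde v$, $A$ and $r$.

*Proof.* Cover the possible pairs $(s,s')$ by $O(1)$ products $A_1\times A_2$ of closed intervals of length $cr$. For small $c$, each product has a unit vector $e$ with $\langle e,\gamma(s')-\gamma(s)\rangle\ge cr$ throughout. The function $\max_{A_2}\tilde g_x-\max_{A_1}\tilde g_x$ increases at rate at least $cr$ in direction $e$. On the part of the set belonging to this product, it lies in $[-\delta r,0]$. Apply Fubini's theorem. ∎

## Appendix B. Proof of Proposition 1

Fix $t_0$, and write $e=\gamma'(t_0)$ and $z(x)=\langle x,\gamma''(t_0)\rangle$. The cell $C_{t_0}=\partial u^*(\gamma(t_0))$ is nonempty, compact and convex. It is Lebesgue null because $\nu$ has no atoms. Since $u$ is affine on it, $\partial u(x)$ is the same set $K_0$ for all $x\in\operatorname{ri}C_{t_0}$, and $K_0\subset\partial u(x)$ for all $x\in C_{t_0}$.

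**Step 1. A density inequality.** At a.e. $t_0$, the semiconvex function $v$ is twice differentiable. For $x\in C_s$ with $t_0\le s\le t_0+r$, the first-order condition then gives
$$\langle x,e\rangle-v'(t_0)=(s-t_0)\{v''(t_0)-z(x)\}+o(r).$$
As $r\to0$, such points accumulate only in $C_{t_0}$, where $z\le v''(t_0)$. Slicing yields
$$q(t)\le\Psi_t(v''(t))\ \text{ a.e.},\qquad\text{where }\ \Psi_t(\beta)=\int(\beta-\langle x,\gamma''(t)\rangle)_+\,\mu_t(dx).\tag{5}$$

**Step 2. No tangential subgradients.** We claim that $\gamma(t_0)+\ell e\notin K_0$ for $\ell>0$, unless $t_0$ is the right endpoint. The symmetric statement holds for $\ell<0$.

Suppose otherwise, and let $\bar x$ maximize $z$ on $C_{t_0}$. For $x\in C_{t_0+r}$ put $x_1=\langle x-\bar x,e\rangle$. As $r\downarrow0$ we have $z(x)\le z(\bar x)+o(1)$, so monotonicity of $\partial u$ gives
$$\max(0,\ell x_1)\le\langle x-\bar x,\gamma(t_0+r)-\gamma(t_0)\rangle\le rx_1+o(r^2).$$
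Hence $x_1=o(r)$ and $\nu((t_0,t_0+r])=o(r)$. This contradicts $q>0$.

**Step 3. Extremality.** Suppose $\gamma(t_0)\pm y\in\partial u(x_0)$ with $y\ne0$. If $y$ is parallel to $e$, then $u^*$ is affine on this segment, so the segment lies in $K_0$. This contradicts Step 2.

Otherwise monotonicity gives $|\langle x-x_0,y\rangle|\le C|t-t_0|$ on $C_t$. For a.e. $t$, the cell $C_t$ also lies in a hyperplane normal to $\gamma'(t)$. Thus $a(t)\le C|t-t_0|$ a.e. near $t_0$, and (5) gives $v''(t)+\Lambda\ge c/|t-t_0|$. This contradicts the boundedness of the monotone function $v'+\Lambda t$.

By the description of $\partial u$ in Appendix A, every $(x,t)\in\mathcal G$ is therefore a limit of pairs $(x_k,\tau(x_k))$, with the $x_k$ outside any given null set.

**Step 4. Differentiability.** For $x\in C_{t_0}$, choose these $x_k$ outside $C_{t_0}$ and the endpoint cells. Passing to the limit in the first-order condition shows that $\langle x,e\rangle$ is a one-sided derivative of $v$ at $t_0$. So $\langle\cdot,e\rangle$ takes at most two values on the convex set $C_{t_0}$, and is constant there.

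The one-sided derivatives are the maximum and minimum of this function on $C_{t_0}$. Hence $v\in C^1(I)$ and the cells lie in the stated hyperplanes.

**Step 5. Lower bound on $v''$.** Let $\beta(t)$ solve $\Psi_t(\beta)=q(t)$, with $\beta(t)=\infty$ if $a(t)=0$. Project nearby cells along $e$ onto the hyperplane of $C_{t_0}$. Closedness of $\mathcal G$ and Fatou's lemma show that $t\mapsto\Psi_t(\beta)$ is upper semicontinuous. With (5) and semiconvexity, this gives
$$\liminf_{s,s'\to t_0}\frac{v'(s')-v'(s)}{s'-s}\ge\beta(t_0).\tag{6}$$
In particular, if $z(\bar x)<\beta(t_0)$, then $g_x$ is strictly concave on a fixed neighborhood of $t_0$ for all $x$ near $\bar x$.

**Step 6. Dimension of the cells.** Suppose $t_0$ is not an endpoint and $\dim C_{t_0}<d-1$. Then $\beta(t_0)=\infty$, so all $g_x$ with $x\in\Omega$ are strictly concave near $t_0$. Fix $x_0\in\operatorname{ri}C_{t_0}$. The set
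$$\mathcal S=\{\gamma(s)-\gamma(t_0):s\in M(x_0)\setminus\{t_0\}\}\cup\{y\in\mathcal N_\Omega(x_0):|y|=1\}$$
is compact. By Steps 2 and 3, its convex hull misses $\mathbb Re$. So a nonempty relatively open set of vectors $e'\perp e$ satisfies $\langle e',\cdot\rangle<0$ on $\mathcal S$.

For such $e'$ and small $\theta>0$, the point $x=x_0+\theta e'$ lies in $\Omega$. The critical point $t_0$ maximizes $g_x$ near $t_0$ by concavity, near $M(x_0)\setminus\{t_0\}$ by the choice of $e'$, and elsewhere by continuity. Thus $x\in C_{t_0}$, contradicting $\dim C_{t_0}<d-1$.

Now suppose $\dim C_{t_0}=d-1$ and $\bar x\in\operatorname{ri}C_{t_0}$. Then $K_0\subset\gamma(t_0)+\mathbb Re$. If $t_0$ is not an endpoint, Step 2 gives $K_0=\{\gamma(t_0)\}$. Hence $M(\bar x)=\{t_0\}$, $\bar x\in\operatorname{int}\Omega$ and $a(t_0)>0$.

If $t_0=0$ is an endpoint, Step 2 gives $\mathcal N_\Omega(\bar x)\subset\mathbb R_-e$, so $\bar x+\theta e\in\Omega$ for small $\theta\ge0$. A second maximizer $s$ would satisfy $\gamma(s)=\gamma(0)-\ell e$ with $\ell>0$, and $C_s\supset C_0$. Then $\gamma'(s)=\pm e$ and $\bar x\in\operatorname{ri}C_s$. Step 2 at $s$ would force $s=L$ and $\gamma'(L)=e$, contrary to Assumption 2. So again $M(\bar x)=\{t_0\}$. The other endpoint is symmetric.

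**Step 7. Upper bound on $v''$.** Let $\dim C_{t_0}=d-1$, and let $\bar x\in\operatorname{ri}C_{t_0}$ satisfy $z(\bar x)<\beta(t_0)$. Put $\theta(s)=-g_{\bar x}'(s)/\langle e,\gamma'(s)\rangle$. Steps 5 and 6 show that
$$\bar x+\theta(s)e\in C_s\quad\text{for $s$ near $t_0$}.\tag{7}$$
Suppose the quotient in (6) exceeds some $\beta'>\beta(t_0)$ along a sequence. Along it, $\theta(s')-\theta(s)\ge(s'-s)\{\beta'-z(\bar x)-o(1)\}$ for $s<s'$. Slicing gives
$$q(t_0)\ge\int_{\{z<\beta(t_0)\}}(\beta'-z)\,d\mu_{t_0}>\Psi_{t_0}(\beta(t_0))=q(t_0),$$
a contradiction. The quotient therefore converges to $\beta(t_0)$ at every $t_0$, and $v''=\beta$ is continuous.

**Step 8. Conclusion.** The second-order condition gives $z\le v''(t_0)$ on $C_{t_0}$. So, when $a(t_0)>0$,
$$q(t_0)=\int\{v''(t_0)-z\}\,d\mu_{t_0}.\tag{8}$$
This is the equation of [15]. It proves (ii), and it gives $1/a\le C(v''+\Lambda)$, which is integrable.

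It also gives $z<v''(t_0)$ on $\operatorname{ri}C_{t_0}$, an inequality that is trivial if $a(t_0)=0$. With Step 6 we obtain $\mathcal H(\Sigma\cap C_{t_0})=0$. By (7) and closedness of $\mathcal G$, the indicators of the projected cells converge $\mathcal H$-a.e. as $t\to t_0$. Hence $\mu_t$ is weakly continuous.

Local strict concavity shows that $\Omega\setminus\Sigma$ is relatively open. Finally, let $x$ lie outside the endpoint cells and be a point where $u$ is twice differentiable, and take $t_0=\tau(x)$. Then $\tau(x+\theta e)-t_0=O(\theta)$, and the first-order condition gives
$$\{v''(t_0)-z(x)\}\{\tau(x+\theta e)-t_0\}=\theta+o(\theta).$$
So $x\notin\Sigma$, and $\Sigma$ is null by Alexandrov's theorem. Step 3 now gives (iv). ∎

## Appendix C. Proof of Proposition 2 and Theorem 7

We pass to dual coordinates by Toland's duality [20]. This removes the degeneracy at endpoints where $a=0$.

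For an arc, extend $\gamma$ to $\mathbb R$ by its second-order Taylor polynomials at the ends. Put
$$\Phi_x(t)=\langle x,\gamma(t)\rangle+\tfrac\Lambda2t^2,\qquad\phi_x=\Phi_x',\qquad U_k(t)=v_k(t)+\tfrac\Lambda2t^2,$$
$$H_k=(U_k^*)',\qquad G_{k,x}=U_k^*-\Phi_x^*,$$
with $U_k=+\infty$ outside $[0,L]$ for an arc. Then $1\le\phi_x'\le2\Lambda$ for $|x|\le R_0+1$, and $H_k$ is nondecreasing and $1$-Lipschitz. Fenchel's inequality gives
$$g_{k,x}(t)\le G_{k,x}(\phi_x(t)),\qquad G_{k,x}(\xi)\le g_{k,x}(H_k(\xi)).\tag{9}$$
So the two functions have the same maximum, and the equality case gives
$$t\in M_k(x)\ \Longrightarrow\ \phi_x(t)\text{ maximizes }G_{k,x}\ \text{ and }\ t=H_k(\phi_x(t)).\tag{10}$$

Write $U,H,G_x$ for the objects attached to $v$, and put
$$V(t)=v'(t)+\Lambda t,\qquad b(t)=q(t)+\int\{\langle x,\gamma''(t)\rangle+\Lambda\}\,\mu_t(dx).$$
The function $b$ is continuous and $b\ge q$. By Proposition 1, $\phi_x(t)=V(t)$ on $\mathcal G$, $H$ inverts $V$, and $H'\circ V=a/b$. For an arc, $H$ is constant on each side of $V(I)$, and the derivative is one-sided at the ends.

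Let $(v_k)$ be an $f$-perturbation, and define
$$W_k=U_k^*-U^*=G_{k,x}-G_x,\qquad h_k(t)=W_k'(V(t))=H_k(V(t))-t,\qquad\eta_k=\|W_k'\|_\infty.$$
Since $v_k\to v$ modulo constants, $\eta_k\to0$. Monotonicity of $H_k$ gives $\eta_k=\|h_k\|_\infty$. Continuity of $f$ implies that all atoms of $\nu_k$, and all gaps in its support, have size $o(\varepsilon_k)$. Steps 1 to 7 prove Proposition 2 and
$$W_k'/\varepsilon_k\to(\mathcal Jf/b)\circ H\quad\text{uniformly on }\mathbb R.\tag{11}$$
Whenever a point $t_0$ is fixed, $e$ and $z$ are as in Appendix B.

**Step 1. Compactness.** Put $\sigma_k=\max(\varepsilon_k,\eta_k)$, and add constants to $v_k$ so that $W_k(V(0))=0$. Along a subsequence, $\varepsilon_k/\sigma_k\to\vartheta\in[0,1]$ and $W_k/\sigma_k\to W$ locally uniformly.

Given $t$, choose $x\in\Omega$ with $t\in M_k(x)$. Conjugacy gives
$$-W_k(V(t))\le v_k(t)-v(t)\le-W_k(\phi_x(t)).$$
Such pairs $(x,t)$ accumulate only in $\mathcal G$, so $\phi_x(t)-V(t)\to0$ uniformly. Therefore
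$$(v_k-v)/\sigma_k\to w:=-W\circ V\quad\text{uniformly}.\tag{12}$$

**Step 2. Long jumps.** Extend $\mathsf K$ symmetrically. We claim that, vaguely off the diagonal of $I^2$,
$$\sigma_k^{-1}(\tau,\tau_k)_\#P\to(w(r)-w(r'))_+\,\mathsf K(dr,dr').\tag{13}$$
By a partition of unity, it suffices to test against a continuous function supported in a product $A_1\times A_2$ of closed intervals on which $\langle e',\gamma(r')-\gamma(r)\rangle\ge c$, for some unit vector $e'$.

The function $\Delta(x)=\max_{A_2}g_x-\max_{A_1}g_x$ increases at rate at least $c$ along $e'$. Its zero set is a Lipschitz graph, with one point $x^*$ on each line parallel to $e'$. By (12), only points within $C\sigma_k$ of $x^*$ contribute. They contribute nothing for large $k$ unless $x^*\in\Omega$ and $M(x^*)$ meets both $A_1$ and $A_2$.

For almost every remaining line, $\dim\partial u(x^*)=1$. By Proposition 1(iv), $\partial u(x^*)$ is then a bounded segment, $M(x^*)=\{r,r'\}$ and $x^*\in\operatorname{int}\Omega$. At $x^*+\sigma_k\theta e'$, compare the maxima near $r$ and near $r'$ using (12). Apart from two values of $\theta$, the pair $(\tau,\tau_k)$ converges in $\{r,r'\}^2$, and its limit is $(r,r')\in A_1\times A_2$ exactly when
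$$\frac{w(r')-w(r)}{\langle e',\gamma(r')-\gamma(r)\rangle}<\theta<0.$$
The normal to the graph at $x^*$ is parallel to $\gamma(r')-\gamma(r)$. Dominated convergence and the area formula give (13).

**Step 3. Jumps near a nonsingular point are short.** Let $x_k\to\bar x\in C_{t_0}\setminus\Sigma$ with $x_k\in\mathbb R^d$. We claim that
$$\operatorname{diam}M_k(x_k)=o(\varepsilon_k).\tag{14}$$
Let $s<s'$ lie in $M_k(x_k)$. Both tend to $t_0$. Put $\ell=s'-s$. If $x\in\Omega$ and $r=\tau_k(x)\in(s,s')$, monotonicity gives
$$\Big\langle x-x_k,\frac{\gamma(r)-\gamma(s)}{r-s}\Big\rangle\ge0\ge\Big\langle x-x_k,\frac{\gamma(s')-\gamma(r)}{s'-r}\Big\rangle .$$
With $\zeta=z(\bar x)-z(x)$, Taylor expansion turns this into
$$\tfrac12(r-s)\zeta-o(\ell)\le\langle x-x_k,\gamma'(s)\rangle\le\tfrac12(r-s+\ell)\zeta+o(\ell).$$
Hence $\zeta\ge-o(1)$, and the middle term lies in $[-o(\ell),\ell\zeta_++o(\ell)]$. Such points $x$ accumulate only in $C_{t_0}$, so slicing gives
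$$\limsup\frac{\nu_k((s,s'))}{\ell}\le\int(z(\bar x)-z)_+\,d\mu_{t_0}<q(t_0).$$
The strict inequality follows from (8) and $z(\bar x)<v''(t_0)$, and is trivial if $a(t_0)=0$. On the other hand, $\nu_k((s,s'))\ge\ell\{q(t_0)-o(1)\}-o(\varepsilon_k)$. This proves (14).

**Step 4. Perturbed level sets are flat.** Put $\Xi_k(x)=\phi_x(\tau_k(x))$. Let $t_k\to t_0$, $\xi_k=V(t_k)$, and $x_k\to\bar x\in C_{t_0}\setminus\Sigma$. We claim that
$$\Xi_k(x_k)\le\xi_k\ \Longrightarrow\ \phi_{x_k}(H_k(\xi_k))\le\xi_k+o(\varepsilon_k),\tag{15}$$
and likewise with both inequalities reversed.

For small fixed $\theta>0$, monotonicity shows that every $s\in M(\bar x+\theta e)$ satisfies $s\ge t_0$. Hence $\phi_{\bar x+\theta e}(s)\ge V(t_0)+\theta$, and so $\Xi_k(x_k+\theta e)>\xi_k$ for large $k$.

By closedness of maximizers and connectedness of the segment, there are $y_k=x_k+\theta_ke$ with $0\le\theta_k\to0$, and $s,s'\in M_k(y_k)$, such that $\phi_{y_k}(s)\le\xi_k\le\phi_{y_k}(s')$. By (10), $s\le H_k(\xi_k)\le s'$. Therefore
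$$\phi_{x_k}(H_k(\xi_k))\le\phi_{y_k}(s')\le\xi_k+2\Lambda(s'-s),$$
and (14) gives (15). The reverse statement is symmetric. Both also apply to the constant sequence $v$.

**Step 5. Short moves.** Keep $t_k$ and $\xi_k$, and suppose $h_k(t_k)/\sigma_k\to h$. Fix $\delta$ so small that $\langle e,\gamma'\rangle\ge1/2$ within $\delta$ of $t_0$. Among the $x\in\Omega$ for which both $\tau(x)$ and $\tau_k(x)$ lie within $\delta$ of $t_0$, define
$$E_k^+=\{\tau\le t_k,\ \Xi_k>\xi_k\},\qquad E_k^-=\{\tau>t_k,\ \Xi_k\le\xi_k\}.$$
We claim that
$$h_\pm(b-q)(t_0)\le\liminf_k\frac{P(E_k^\pm)}{\sigma_k}\le\limsup_k\frac{P(E_k^\pm)}{\sigma_k}\le h_\pm(b-q)(t_0)+o_\delta(1),\tag{16}$$
where $o_\delta(1)$ is finite and tends to zero with $\delta$. At an endpoint we claim only the upper bound.

First, every line parallel to $e$ meets $E_k^\pm$ in a set of diameter at most $4\Lambda\eta_k$. To see this, let $x$ and $x'=x+\theta e$, with $\theta>0$, lie in $E_k^+$. Then $\zeta':=\phi_{x'}(\tau(x'))\le\xi_k<\zeta:=\Xi_k(x)$. By (10), $\zeta'$ maximizes $G_{x'}$ and $\zeta$ maximizes $G_x+W_k$. Hence
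$$\int_{\zeta'}^{\zeta}(\phi_x^{-1}-\phi_{x'}^{-1})=\big[G_{x'}-G_x\big]_{\zeta'}^{\zeta}\le\eta_k(\zeta-\zeta').$$
For $\xi\in[\zeta',\zeta]$, the point $r=\phi_{x'}^{-1}(\xi)$ lies between $\tau(x')$ and $\tau_k(x)$, so $\phi_x(r)\le\xi-\theta/2$. The integrand is thus at least $\theta/(4\Lambda)$, which proves the bound. For $E_k^-$, use $\zeta'=\Xi_k(x')$ and $\zeta=\phi_x(\tau(x))$.

Next consider the line through $\bar x\in C_{t_0}\setminus\Sigma$. A limit $\bar x+\theta e$ of points of $E_k^\pm$ has maximizers $r\le t_0\le r'$ within $\delta$ of $t_0$. If $\theta\neq0$, monotonicity against $\bar x$ forces one of them to equal $t_0$, which contradicts Proposition 1(i). So the sections shrink to $\bar x$.

Use $\omega=\phi_x(t_k)-\xi_k$ as a coordinate on this line. Its slope tends to one, and for $x\to\bar x$,
$$\phi_x(H_k(\xi_k))-\xi_k=\omega+\sigma_k\{h(z(\bar x)+\Lambda)+o(1)\}.$$
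By Step 4 for $v_k$ and for $v$, the section of $E_k^\pm$ has length at most $\sigma_k\{h_\pm(z(\bar x)+\Lambda)+o(1)\}$. Equality holds if $\bar x\in\operatorname{int}\Omega$.

Lines through $C_{t_0}\cap\Sigma$ form a null set. Any other line meeting $E_k^\pm$ must meet $\bigcup_{|t-t_0|\le\delta}C_t$, and these compact sets decrease to $C_{t_0}$. By the diameter bound, such lines contribute at most $o_\delta(1)\sigma_k$. Slicing and Proposition 1(iii) now give (16).

**Step 6. Mass balance.** Consider an arc first. By (10),
$$\{\tau_k<H_k(\xi_k)\}\subset\{\Xi_k\le\xi_k\}\subset\{\tau_k\le H_k(\xi_k)\}.$$
Since $H_k(\xi_k)=t_k+h_k(t_k)$, it follows that
$$\sigma_k^{-1}\{P(\tau\le t_k)-P(\Xi_k\le\xi_k)\}\to-q(t_0)h-\vartheta f(t_0).\tag{17}$$

Split the left side into $\sigma_k^{-1}\{P(E_k^+)-P(E_k^-)\}$ and a remainder. Because $\mathsf K$ charges no horizontal or vertical line, (13) shows that the remainder converges to the integral of $w(r)-w(r')$ over $\{r<t_0<r'\}\setminus[t_0-\delta,t_0+\delta]^2$.

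This integral converges absolutely as $\delta\downarrow0$. Indeed, for $\delta'<\delta$, its positive and negative parts between the two squares are bounded by $\limsup P(E_k^\pm)/\sigma_k$, independently of $\delta'$. If $t_0$ is not an endpoint, (16) and (17) therefore give
$$b(t_0)h+\iint_{r<t_0<r'}\{w(r)-w(r')\}\,d\mathsf K=-\vartheta f(t_0).\tag{18}$$

At an endpoint, the remainder tends to zero and $f(t_0)=0$. If $h>0$, then (16) bounds the left side of (17) below by $-o_\delta(1)$ in the limit, whereas the right side is $-q(t_0)h<0$. The case $h<0$ is symmetric. So $h=0$.

For a loop, pass to a further subsequence on which $h_k(0)/\sigma_k\to h_0$. Compare $\{\tau\in(0,t_k]\}$ with $\{\Xi_k\in(V(0),\xi_k]\bmod\Lambda L\}$, applying (16) at both cuts. For $t_0\ne0$ this gives (18) with $b(t_0)h-b(0)h_0$ in place of $b(t_0)h$. For $t_0=0$, repeat the argument with the fixed cut at $L/2$.

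In all cases, the limit $h=h(t_0)$ does not depend on the sequence $t_k\to t_0$. Since $h_k/\sigma_k$ is bounded, it converges uniformly to a continuous function $h$. Hence $W'=h\circ H$ and $w'=-bh/a$. Thus $J=bh$ satisfies the conditions of Proposition 2 with $\vartheta f$ in place of $f$. For a loop, $\int J/a=0$ because $w$ is periodic.

**Step 7. Uniqueness and the rate.** Let $J$ solve the problem of Proposition 2 with $f=0$, and suppose $w$ is not constant. By Sard's theorem, choose a regular value $c_0\in(\min w,\max w)$ different from $w(0)$ and $w(L)$. It is attained at finitely many points $r_1,\dots,r_l$, with $l\ge1$.

Multiply (3) at $r_i$ by $\operatorname{sign}J(r_i)=-\operatorname{sign}w'(r_i)$ and sum. The terms in $J(0)$ vanish for an arc and cancel for a loop. We obtain
$$\sum_i|J(r_i)|+\iint_{r<r'}\{w(r)-w(r')\}\big(\mathbf 1\{w(r)>c_0\}-\mathbf 1\{w(r')>c_0\}\big)\,d\mathsf K=0.$$
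The sum is positive and the integrand is nonnegative, a contradiction. So $J=0$, and solutions are unique.

If $\vartheta=0$, then $\|h\|_\infty=1$ and $bh$ solves the homogeneous problem, which is impossible. Thus $\vartheta>0$, and $bh_k/\varepsilon_k$ converges uniformly to the unique solution for $f$. Every subsequence has such a further subsequence, so (11) follows.

Every $f\in C_0$ has an $f$-perturbation: take the potentials for $F+\varepsilon_kf_k$, with smooth $f_k\to f$ in $C_0$ and $\varepsilon_k\|f_k'\|_\infty\to0$. This proves existence. Linearity follows from uniqueness, and injectivity follows from (3). If $f_l\to0$ but $\|\mathcal Jf_l\|_\infty\ge1$, a diagonal sequence would be a $0$-perturbation violating (11). So $\mathcal J$ is bounded, and Proposition 2 is proved.

**Step 8. Proof of Theorem 7.** The limiting objective has the unique maximizer $t_0$, so $s_k\to t_0$. Put
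$$\chi(s)=\phi_{x_k}(s)-\rho\langle\gamma(s)-\gamma(t_k),\gamma'(s)\rangle.$$
The objective has derivative $\chi-U_k'$ a.e. It is therefore strictly increasing where $H_k(\chi(s))>s$ and strictly decreasing where $H_k(\chi(s))<s$. By (10), $t_k=\tilde H_k(\chi(t_k))$. Hence
$$H_k(\chi(s))-s=W_k'(\chi(s))-\tilde W_k'(\chi(t_k))+H(\chi(s))-H(\chi(t_k))-(s-t_k).$$
As $s\to t_0$ and $k\to\infty$, we have $\chi'(s)\to z(\bar x)+\Lambda-\rho>0$. By (11) and $H'\circ V=a/b$,
$$H_k(\chi(s))-s=\varepsilon_k\Big\{\frac{\mathcal J(f-\tilde f)(t_0)}{b(t_0)}+o(1)\Big\}-\{B+o(1)\}(s-t_k),\tag{19}$$
where
$$B=1-\frac{a(t_0)}{b(t_0)}\{z(\bar x)+\Lambda-\rho\}=\frac{D(\bar x,t_0)+\rho a(t_0)}{b(t_0)}>0.$$
At an endpoint, $B+o(1)$ is replaced by a number in $[B-o(1),1]$. This is harmless because $\mathcal J(f-\tilde f)(t_0)=0$ there.

Let $\theta$ be the asserted limit. If $s_k>t_k+(\theta+2\delta)\varepsilon_k$ for a fixed $\delta>0$ and large $k$, then the objective is strictly decreasing on $[t_k+(\theta+\delta)\varepsilon_k,s_k]$. The interior of this interval contains a support point of $\nu_k$, contradicting the maximality of $s_k$. The other side is symmetric. ∎

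## Appendix D. Proof of Proposition 6

Let $\mathcal F$ consist of the sets $\{x:\tilde M(x)\subset[0,t]\}$ and $\{x:\tilde M(x)\cap[0,t]\ne\emptyset\}$, where $0\le t<L$, $\tilde v\in\mathcal V$ and $\tilde v(0)=0$. Their indicators are jointly Borel in $(x,\tilde v,t)$, which gives the required measurability. We first show that $\mathcal F$ is Donsker.

Fix a small $\epsilon>0$. Group the pairs $(\tilde v,t)$ according to the grid interval $A$ of length $\epsilon$ that contains $t$, and put $d_A(s)=\epsilon+\operatorname{dist}(s,A\cup\{0\})$. Split $I$ into $O(\log(1/\epsilon))$ intervals, on each of which $d_A$ is comparable to the length.

On such an interval, of length $r$, rescaling shows that $\mathcal V$ has entropy $O(\epsilon^{-1/2})$ at accuracy $c\epsilon r$. We can therefore form $\exp\{C\epsilon^{-1/2}\log(1/\epsilon)\}$ groups with the following properties. Within a group, potentials differ by at most $\epsilon d_A$, and the numbers $\tilde v'(t+)$ differ by at most $\epsilon$. For a loop, so do the numbers $\tilde v'(0-)$.

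Let $(v^\circ,t^\circ)$ represent a group containing $(\tilde v,t)$. Suppose $s\in M^\circ(x)$, $s'\in\tilde M(x)$ and $\mathbf 1\{s\le t^\circ\}\ne\mathbf 1\{s'\le t\}$. The shortest path from $s$ to $s'$ meets $A\cup\{0\}$, so $d_A(s),d_A(s')\le\epsilon+|s-s'|$. There are two cases.

- Suppose $|s-s'|\le\epsilon$. If $s\le t^\circ$ and $s'>t$, the first-order conditions and semiconvexity give
$$\tilde v'(t+)-C\epsilon\le\langle x,\gamma'(t^\circ)\rangle\le v^{\circ\prime}(t^\circ+)+C\epsilon.$$
The opposite ordering is symmetric. If the path crosses $0$ on a loop, use the derivatives at $0-$ instead. In each case $x$ lies in one of two slabs of width $C\epsilon$ determined by the representative.

- Suppose $r\le|s-s'|\le2r$ with $r=2^i\epsilon$, $i\ge0$. Then $s$ lies within $2r$ of $A\cup\{0\}$, and $g^\circ_x(s)-g^\circ_x(s')\le6\epsilon r$. By Lemma 8, $x$ lies in a set of volume at most $C\epsilon$ determined by $r$ and the representative.

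All sets of a group thus agree outside a set of $P$-measure $C\epsilon\log(1/\epsilon)$. The $L^2(P)$ bracketing entropy at radius $\delta$ is consequently $O(\delta^{-3/2})$, and $\mathcal F$ is Donsker.

Let $P_n$ be the empirical measure of the $X_i$, and let $F_m$ be the empirical distribution function of the $\gamma^{-1}(Y_j)$. An optimal empirical plan couples $X_i$ only with points of $\gamma(\hat M(X_i))$. Therefore
$$P_n(\hat M\subset[0,t])\le F_m(t)\le P_n(\hat M\cap[0,t]\ne\emptyset).$$
Both sets have $P$-measure $\hat F(t)$. Hence $\|\hat F-F\|_\infty\to0$ in probability. By Appendix A, both sets then differ from $\{\tau\le t\}$ by $P$-measure $o_{\mathbb P}(1)$, uniformly in $t$. Equicontinuity gives
$$F_m(t)=\hat F(t)+(P_n-P)(\tau\le t)+o_{\mathbb P}(N^{-1/2})\quad\text{uniformly in }t.$$
The interpolation in $\mathbb F_N$ costs $o_{\mathbb P}(1)$, so the first assertion follows. The second follows in the same way for the resampled data, writing $P_n^*-P=(P_n^*-P_n)+(P_n-P)$. ∎

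## Appendix E. Proofs of the Main Results

**Proof of Theorems 3 and 4.** Fix $\delta>0$. By tightness and Proposition 6, there are a compact subset of $C_0$ and numbers $\delta_N\to0$ such that, with probability at least $1-\delta$ for large $N$:

- $\mathbb F_N$ and $\mathbb F_N^*$ lie in the compact set;
- both remainders in Proposition 6 are at most $\delta_N$;
- the $X_i$ are $\delta_N$-dense in $\Omega$.

Any sequence of such outcomes has a subsequence along which $\mathbb F_N\to f$ and $\mathbb F_N^*\to f^*$. Along it, with $\varepsilon=N^{-1/2}$, the potentials $v$, $\hat v$ and $\hat v^*$ are $0$-, $f$- and $(f+f^*)$-perturbations respectively.

Apply Theorem 7 to $(\hat v,v)$ with $\rho=0$, along arbitrary convergent sequences in $\Omega_0$. This proves the uniform expansion of Theorem 3. The Gaussian limit follows because $\mathcal J$ is bounded and linear.

Next apply Theorem 7 with $\rho>0$ to $(\hat v,v)$ and to $(\hat v^*,\hat v)$. The pairs $(x,\tau(x))$ and $(X_i,\hat\tau(X_i))$ accumulate only in $\mathcal G$. By Proposition 1(iv), each family approximates every point of $\mathcal G$. Hence
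$$R_N=\|\mathbb F_N\|_\rho+o_{\mathbb P}(1),\qquad R_N^*=\|\mathbb F_N^*\|_\rho+o_{\mathbb P}(1).$$
Given the data, $\mathbb F_N^*$ converges weakly to $\mathbb F$ in probability [23, Theorem 3.6.1]. By Markov's inequality, the second remainder is also conditionally negligible.

The supremum of a bounded separable Gaussian process can have an atom only at the left end of its support [21]. For $\|\mathbb F\|_\rho$ that point is $0$, which has probability zero because $\|\cdot\|_\rho$ is a norm. The distribution function is therefore continuous, and Theorem 4 follows. ∎

**Proof of Corollary 5.** *Coverage.* The first condition in (4) holds at $y=T_0(x)$ for all $x$ exactly when $R_N\le\hat c$. By Theorem 4 and [22, Lemma 23.3], this has probability tending to $1-\alpha$. Also $\hat c=O_{\mathbb P}(1)$. It remains to show that the second condition holds for all $x$ with probability tending to one.

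By (11) and the compactness argument above, $\eta=\|\hat H-H\|_\infty=O_{\mathbb P}(N^{-1/2})$. Write $\hat g_x(s)=\langle x,\gamma(s)\rangle-\hat v(s)$ for $s\in I$. Let $t=\tau(x)$, $t'=\hat H(V(t))$ and $\gamma(s)=\hat S(x,\gamma(t))$. Since $V(t)$ maximizes $G_x$, (9) gives
$$\hat g_x(\hat\tau(x))-\hat g_x(t')\le\hat G_x(\phi_x(\hat\tau(x)))-\hat G_x(V(t))\le2\Lambda\eta\,|\hat\tau(x)-t|.$$
The anchored objective is Lipschitz, $|t'-t|\le\eta$, and the largest gap between the $\gamma^{-1}(Y_j)$ is $O_{\mathbb P}(\log N/N)$. Hence
$$\hat g_x(t')-\hat g_x(s)\le\tfrac\rho2\eta^2+O_{\mathbb P}(\log N/N).$$
Since $|s-t|\le CR_N/\sqrt N$, we obtain, uniformly in $x$,
$$\hat g_x(\hat\tau(x))-\hat g_x(s)\le O_{\mathbb P}(N^{-1/2})\,|\hat T(x)-\gamma(s)|+O_{\mathbb P}(\log N/N).$$
With $\lambda=N^{-1/2}\log N$, this proves (2).

*Width on $\Omega_0$.* Work along outcomes as in the preceding proof, with $\hat c$ bounded. Let $x_k\to\bar x$ in $\Omega_0$, $y_k\in\mathcal C^{(\alpha)}(x_k)$ and $\gamma(s_k)=\hat S(x_k,y_k)$. The second condition in (4) forces $s_k\to\tau(\bar x)$. The first shows that the penalty has derivative $O(\varepsilon_k)$ on $|s-s_k|\le\varepsilon_k$.

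On that interval, the computation of (19) with $\rho=0$ shows that the monotonicity of the objective is governed by the sign of $O(\varepsilon_k)-B_k(s)\{s-\tau(x_k)\}$, where $B_k(s)\ge c$. If $|s_k-\tau(x_k)|/\varepsilon_k\to\infty$, a sample point slightly closer to $\tau(x_k)$ would therefore have a larger objective. So $|y_k-T_0(x_k)|=O(\varepsilon_k)$, which proves the first width bound.

*Average width.* Let $y\in\mathcal C^{(\alpha)}(x)$ and $\hat S(x,y)=\gamma(s')$. If $r\le|s'-\hat\tau(x)|\le2r$ with $r=2^i\lambda$ and $i\ge0$, then (4) gives $\hat g_x(\hat\tau(x))-\hat g_x(s')\le3\lambda r$. Cover $I$ by $O(1/r)$ intervals of length $r$. By Lemma 8, the set of such $x$ has volume at most $C\lambda/r$. Summing over the $O(\log N)$ values of $r$ gives
$$\int_\Omega\operatorname{diam}\mathcal C^{(\alpha)}(x)\,dx\le C\big(\hat c\,N^{-1/2}+\lambda\log N\big).\qquad∎$$
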